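# Collision Avoidance by Zeroth-Order Smoothing: Traps, Thresholds, and Online Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaya, Sahin and Hashemi let $N$ agents track $N$ targets by compressed zeroth-order federated optimization, and they discourage collisions with a truncated quadratic regularizer of weight $\lambda$ and range $r$. This paper determines when that regularizer resolves collisions. In dimension $d\ge2$, no weight suffices once $N\ge d+2$: two agents can coincide at a strict local minimizer, and the algorithm stays there. If neighbors are sensed again at the zeroth-order probe point, the smoothing radius $\mu$ changes the answer. For $\mu\lesssim r/N^2$, the weight above which all local minimizers are collision-free, for all targets, is
$$\Theta\Big(N^3\,\tfrac r\mu\sqrt{\log\tfrac r\mu}\Big).$$
The exponent $3$ is the same in every dimension, whereas global minimizers need only $\Theta(N^{2/d})$. With a weight of this order, any contractive compressor, and evading targets of small speed $\beta$, the expected fraction of the $T$ rounds that contain a collision is $\mathcal O((\beta+1/T)^{1/4})$. No noise is injected, and the initial positions are arbitrary.

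## 1. Introduction

Robots that pursue separate targets in a shared space must keep away from each other. When they sense only distances and communicate little, it is convenient to express this requirement as a penalty in the loss. Reference [1] takes this approach. Each agent forms a two-point zeroth-order (ZO) gradient estimate, compresses it with error feedback (EF), and sends it to a server that moves the team. In the simulations of [1], collisions become less frequent as the penalty weight grows.

The theory in [1] concerns first-order stationarity, which says nothing about collisions: every configuration is stationary for some choice of targets. Moreover, the penalty exerts no force between two agents at the same point. Whether they separate depends on curvature, and a ZO method sees the curvature of a smoothed loss. The smoothing radius is normally treated as a source of bias and made small. Here it decides whether collisions are resolved.

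### 1.1 Contribution

We study the following question:

*For which regularization weights and smoothing radii do the agents get out of every collision, wherever the targets are?*

The answer has four parts. **i)** Without smoothing, a sufficient weight exists if and only if $N\le d+1$ (Theorem 1). **ii)** With smoothing, a sufficient weight exists and is independent of the targets. For small $\mu$ we determine it up to a constant, including the logarithm (Theorem 2). **iii)** Above this threshold, the algorithm has a finite-time collision guarantee against moving targets (Theorem 3). **iv)** Below the threshold, or with the frozen neighbor sets of [1], it can remain in collision for almost the entire run (Theorem 4).

### 1.2 Related Work

**Compressed and ZO optimization.** Gaussian smoothing is developed in [2], and the virtual iterates that we use for EF come from [3, 4]. Later work improves the rates of EF [5, 6] and removes heterogeneity assumptions from compressed ZO methods [7]. For general nonconvex losses, these guarantees are first-order.

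**Collision penalties.** Artificial potentials and their spurious minima are a classical subject [8, 9]. The closest positive result we know is [10], where suitable potentials make the minimizers of a trajectory problem collision-free. Collocated agents at local optima are noted in coverage control [11], and bounded repulsive potentials are known to produce particle clusters [12]. Reference [13] analyzes multi-robot deadlock. Our splitting of the Hessian into stress and stiffness is that of prestress stability [14]. Removing local minima by Gaussian smoothing is also an established idea [15].

**Escaping saddle points.** Pemantle [16] proves avoidance of unstable points by measuring displacement in the unstable directions, and our potential function follows that idea. Reference [17] shows that inherent gradient noise can replace injected noise. For a fixed loss, escape rates with added perturbations are known for compressed SGD [18] and for two-point estimators [19].

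### 1.3 Novelty w.r.t. Existing Works

To our knowledge, no threshold in $(\lambda,\mu,N)$ and no collision guarantee were known for this method. Our upper bound covers all local minimizers, including those of high loss, and it does not depend on the targets or the initial positions. The online bound combines compression, ZO feedback and adversarially moving targets without an escape subroutine.

Section 2 gives the setting and Section 3 the main results. Section 4 contains an example and two applications, and Section 5 concludes. Complete proofs of the theorems are in the Appendix.

## 2. Preliminaries and Background

Let $d\ge2$. The positions of the agents and targets are stacked as $x=(x^1,\dots,x^N)$ and $z=(z^1,\dots,z^N)$ in $\mathbb R^{Nd}$. We write $x^{ij}=x^i-x^j$, and similarly for other stacked vectors. The local loss of [1] is
$$\ell^i(x)=\tfrac12\|x^i-z^i\|^2+\lambda\sum_{j\in D^i(x)}\big(r^2-\|x^{ij}\|^2\big),\qquad D^i(x)=\{j\ne i:\|x^{ij}\|\le r\}.$$
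The total loss and its smoothing are
$$F(x)=\tfrac12\|x-z\|^2+2\lambda\sum_{i<j}\big(r^2-\|x^{ij}\|^2\big)_+,\qquad F_\mu(x)=\mathbb E\,F(x+\mu u),$$
where $u\sim\mathcal N(0,I_{Nd})$. A subscript $t$ indicates that the targets are $z_t$. The Hessian $H(x)=\nabla^2F_\mu(x)$ does not depend on the targets.

Fix a collision radius $R\in(0,r)$. Two agents *collide* if their distance is at most $R$. A configuration is *separated* if all its distances exceed $r$.

**Assumption 1** (Contractive Compression). There is $\delta\in(0,1]$ such that $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$, conditionally on the input $v$ and the past.

**Assumption 2** (Bounded Target Speed). For all $t$, $\|z_{t+1}-z_t\|\le\beta$. The targets may choose $z_{t+1}$ using everything that happened through round $t$.

Constants $c,C>0$ depend only on $d$. Constants $c',C',\eta_0>0$ may also depend on $N,\lambda,\mu,r,R,\delta$ and the initial positions, but never on $\eta,\beta$ or $T$. Their values may change between occurrences.

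## 3. Proposed Method

We use the pseudocode of FED-EF-ZO-SGD from [1].

> **Algorithm 1.** Start from $x_1$ with $e^i_1=0$. In round $t$, each agent $i$ does the following.
> 1. Draw a fresh $u^i_t\sim\mathcal N(0,I_{Nd})$.
> 2. Set $g^i_t=\mu^{-1}\big(\ell^i_t(x_t+\mu u^i_t)-\ell^i_t(x_t)\big)u^i_t$.
> 3. Send $\Delta^i_t=\mathcal C(g^i_t+e^i_t)$ and store $e^i_{t+1}=g^i_t+e^i_t-\Delta^i_t$.
>
> The server then broadcasts $x_{t+1}=x_t-\frac\eta N\sum_i\Delta^i_t$.

Step 2 has two implementations.

- The **frozen** version uses the set $D^i(x_t)$ in both evaluations, as [1] does. The probed function is then quadratic, so the mean of $\sum_ig^i_t$ is a subgradient of $F$, whatever $\mu$ is.
- The **re-sensing** version, which we propose, uses $D^i(x_t+\mu u_t^i)$ at the probe point. The mean is then $\nabla F_\mu(x_t)$.

The simulations of [1] also use blockwise estimates, normalization and neighbor dropout. We do not model those features.

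### 3.1 The Loss without Smoothing

**Theorem 1.**

(a) If $N\le d+1$ and $\lambda>1/4$, then all distances are at least $r$ at every local minimizer of $F$.

(b) If $N\ge d+2$ and $\lambda_0>0$, there are targets and a configuration with two coincident agents that is a strict local minimizer of $F$ for every $\lambda\ge\lambda_0$.

*Sketch of proof.* Press two coincident agents against $d$ others at distance exactly $r$. Splitting the pair gains a quadratic amount. It costs a linear amount, because the penalty has a kink at $r$. With fewer than $d$ other agents, some direction remains free. ∎

### 3.2 The Threshold with Smoothing

**Theorem 2.** Let $N\ge d+2$ and $0<\mu\le cr/\sqrt{\log N}$.

(a) Suppose that
$$\lambda=K\,N^3\,\frac r\mu\sqrt{\log\frac{Nr}\mu}\qquad\text{with }K\ge C. \tag{1}$$
Then, for all targets, every $x$ with $H(x)\succeq-I$ is separated and satisfies
$$\sum_i\|x^i-z^i\|\le CN^3r\log K+\sqrt N\,\|\nabla F_\mu(x)\|. \tag{2}$$
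In particular, every local minimizer of $F_\mu$ is separated.

(b) Suppose that
$$0<\lambda\le c\,\min\Big\{N,\sqrt{r/\mu}\Big\}^3\,\frac r\mu\sqrt{\log\frac r\mu}. \tag{3}$$
Then, for some targets, $F_\mu$ has a critical point with positive definite Hessian at which two agents coincide.

For $\mu\le cr/N^2$, the two bounds agree up to a factor depending only on $d$.

*Sketch of proof.* Rotating a cluster leaves its internal penalties unchanged. Stability under rotations therefore bounds the total force in the cluster by its moment of inertia, which is $\mathcal O(N^3)$. After smoothing, a neighbor that exerts force $f$ supplies stiffness of about $f/\mu$, up to a logarithm. Under (1), this cannot offset the negative curvature of order $\lambda$ inside a colliding pair. For (b), we attach $d$ long rigid arms to the trap. They stop it from rotating even when it carries a force of order $N^3$. ∎

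The analysis in [1] takes $\mu$ of order $T^{-1/2}$. Even with re-sensing, that choice requires $\lambda$ to grow like $\sqrt{T\log T}$.

### 3.3 Consequences for the Algorithm

**Theorem 3.** Suppose that Assumptions 1 and 2 and the hypotheses of Theorem 2(a) hold. Run the re-sensing version from any $x_1$, with $\eta\le\eta_0$, $\beta\le\eta^2$ and $T\ge\eta^{-2}$. Then
$$\frac1T\sum_{t=1}^T\mathbb P\big(H(x_t)\not\succeq-I\big)\le C'\sqrt\eta,\qquad \frac1T\sum_{t=1}^T\mathbb E\|\nabla F_{\mu,t}(x_t)\|^2\le C'\eta .$$
Thus, if $\eta=\sqrt{\beta+1/T}\le\eta_0$, the agents are separated and satisfy (2) in all but an expected fraction $C'(\beta+1/T)^{1/4}$ of the rounds.

*Sketch of proof.* We follow a smoothed norm of the part of the gradient that lies in the negative eigenspaces of $H$. If that part is large, the dynamics expand it. If it is small, ZO noise increases the norm by convexity. In either case a nearly stationary round with negative curvature adds order $\eta^{3/2}$ to a bounded potential. All other effects average to $\mathcal O(\eta^2)$ per round. ∎

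**Theorem 4.** Suppose that Assumption 1 holds and the targets are static. Consider either

- the frozen version on an instance of Theorem 1(b), with any $\mu>0$, or
- the re-sensing version on an instance of Theorem 2(b).

There is a nonempty open set of initial configurations from which, for $\eta\le\eta_0$,
$$\mathbb P(\text{two agents collide in round }t)\ge1-C'(\eta^3t+\eta^2).$$

*Sketch of proof.* We build a smooth barrier around the minimizer whose expected increase is $\mathcal O(\eta^3)$ per round. ∎

With static targets and $\eta=T^{-1/2}$, the collision frequency is therefore $\mathcal O(T^{-1/4})$ in Theorem 3 and $1-\mathcal O(T^{-1/2})$ in Theorem 4. The latter concerns the failure to undo a collision. It does not assert that a separated team enters the trap.

## 4. Examples and Applications

The results of this section are analytical. We take $r=1$ and use Lemmas 2 and 3 of the Appendix.

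### 4.1 Five Agents in the Plane

A trap can exist even when the targets are far from colliding. Let $a=(1,0)$, $b=(\frac12,\frac{\sqrt3}2)$ and
$$x=(0,\;0,\;a,\;b,\;a+b).$$
Seven pairs are at distance $1$. Give the pair $\{1,3\}$ weight $w_{13}=2$ and the other six weight $0.01$. Set $z^i=x^i-\sum_jw_{ij}x^{ij}$. The targets lie within $0.04$ of $2a,\ 0,\ -a,\ b,\ a+b$, respectively, so their mutual distances exceed $0.9$.

Every velocity field that preserves the seven distances to first order is rigid. The moment of inertia about the centroid is $13/5$, which exceeds the total weight $2.06$. By Lemma 2, $x$ is a strict local minimizer of $F$ for every $\lambda>1/2$. This range contains every positive weight tested in [1].

### 4.2 Global Minimizers

**Proposition 1.** For fixed $d$ and $R$, the weight needed to make all global minimizers of $F$ collision-free, for all targets, is $\Theta(N^{2/d})$.

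*Proof.* By volume, some point within $N^{1/d}$ of $z^i$ is at distance at least $1$ from all other agents. Moving a colliding agent $i$ there changes $F$ by at most $\frac12N^{2/d}-2\lambda(1-R^2)$. This gives the upper bound.

Conversely, put all targets at the origin. In a collision-free configuration, some agent has norm at least $\frac R2(N^{1/d}-1)$, and at most $(1+2/R)^d$ agents lie in the unit ball. Moving the farthest agent to the origin lowers $F$ unless $2\lambda(1+2/R)^d\ge R^2(N^{1/d}-1)^2/8$. ∎

### 4.3 Deadlock under Hard Constraints

The cubic law also governs how far from its targets a team can get stuck.

**Proposition 2.** Every local minimizer of $\frac12\|x-z\|^2$ subject to $\|x^{ij}\|\ge1$ for all $i\ne j$ satisfies $\sum_i\|x^i-z^i\|\le\frac23N^3$. For $N\ge C$, there are targets and a strict local minimizer at which one agent is at least $cN^3$ from its target.

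*Proof.* Dilation strictly increases all distances, so the Mangasarian–Fromovitz condition holds. Hence $x^i-z^i=\sum_jw_{ij}x^{ij}$, with multipliers $w_{ij}\ge0$ supported on touching pairs.

Take a connected component of $n$ touching agents and rotate it about one member $o$, with skew generator $A$. The second derivative of the objective is
$$\sum_i\|Ax^{io}\|^2-\sum_{i<j}w_{ij}\|Ax^{ij}\|^2\ge0.$$
Summing over the elementary skew matrices gives $\sum_{i<j}w_{ij}\le\sum_i\|x^{io}\|^2\le n^3/3$. Adding over components proves the upper bound.

For the lower bound, take the frame of Lemma 3 with $m\ge cN$, and place any remaining agents far away. Give one contact weight $cm^3$ and the others sufficiently small positive weights. By (7), Lemma 2 applies for large $\lambda$. On the feasible set, $F$ equals the constrained objective. ∎

## 5. Conclusion

The regularizer of [1] cannot resolve all collisions at any weight when $N\ge d+2$. Re-sensing neighbors at the probe point repairs this once $\lambda\mu/r$ exceeds $N^3$ times a square-root logarithm, and the guarantee survives compression and slow target motion.

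Two questions remain. Our bounds on the threshold do not match when $\mu$ is much larger than $r/N^2$. We also do not know whether the exponent $1/4$ in Theorem 3 is optimal, and we have not optimized its constants, which may be large.

## 6. Appendix. Proofs

Rescaling lengths leaves $\lambda$ unchanged, so we take $r=1$. Put $\sigma=\sqrt2\mu$, $s_{ij}=\|x^{ij}\|$ and $n_{ij}=x^{ij}/s_{ij}$, with $n_{ij}=0$ if $s_{ij}=0$.

A *contact* is a pair at distance $1$. For a velocity field $v=(v^i)$, set
$$\mathcal E(v)=\sum_{\text{contacts}}\langle n_{ij},v^{ij}\rangle^2 .$$
We call $v$ a *flex* if $\mathcal E(v)=0$. We call it *rigid* if $v^i=b+Ax^i$ for a vector $b$ and a skew matrix $A$.

### 6.1 Lemmas

**Lemma 1** (Smoothed Penalty). Let $\mathbf e$ be the first basis vector of $\mathbb R^{d+2}$ and $u\sim\mathcal N(0,I_{d+2})$. For $s\ge0$, define
$$p(s)=\mathbb P(\|s\mathbf e+\sigma u\|\le1),\qquad w(s)=4\lambda p(s),\qquad k(s)=4\lambda s|p'(s)|.$$
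Then $p$ is strictly decreasing. Writing $w_{ij}=w(s_{ij})$ and $k_{ij}=k(s_{ij})$, we have
$$\nabla_iF_\mu(x)=x^i-z^i-\sum_jw_{ij}x^{ij}, \tag{4}$$
$$v^\top H(x)v=\|v\|^2-\sum_{i<j}w_{ij}\|v^{ij}\|^2+\sum_{i<j}k_{ij}\langle n_{ij},v^{ij}\rangle^2. \tag{5}$$
If $\sigma\le c$ and $\tau=(s-1)/\sigma$, then:

(i) $k\le(s/\sigma)\,w\sqrt{2\log(4\lambda/w)}$ for all $s$.

(ii) For $s\ge1$, we have $ce^{-(\tau+2)^2/2}\le p\le e^{-\tau^2/2}$ and $k\ge w\tau/\sigma$.

(iii) For $s\le1/2$, we have $w-k\ge2\lambda$.

*Proof.* Let $f_d(a;\nu)$ be the noncentral chi-square density. Its Poisson mixture formula gives
$$\partial_\nu f_d=\tfrac12(f_{d+2}-f_d)=-\partial_af_{d+2}.$$
A pair at distance $s$ contributes $2\lambda\int(1-\sigma^2a)_+f_d(a;s^2/\sigma^2)\,da$ to $F_\mu$. By integration by parts, the derivative of this quantity in $s^2$ is $-2\lambda p(s)$. The same identity shows that $p$ is strictly decreasing. Equations (4) and (5) follow.

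Let $B$ be the event defining $p$. Differentiating the Gaussian density gives $p'=\mathbb E[u_1\mathbf 1_B]/\sigma$. By Jensen's inequality, $\exp(\theta\,\mathbb E[-u_1\mid B])\le e^{\theta^2/2}/p$ for all $\theta>0$. Optimizing $\theta$ proves (i).

The event $B$ is contained in $\{u_1\le-\tau\}$ and contains the unit ball centered at $-(\tau+1)\mathbf e$. This proves (ii).

For $s\le1/2$, Markov's inequality gives $1-p\le C\sigma^4$. Also $|p'|=|\mathbb E[u_1\mathbf 1_{B^c}]|/\sigma\le\sqrt{1-p}/\sigma\le C\sigma$. Hence $p-s|p'|\ge1/2$, which is (iii). ∎

**Lemma 2** (Local Minimality). Suppose that each distance in $x$ is either $0$ or at least $1$. Choose weights $w_{ij}\in(0,4\lambda)$ on the contacts, and set $z^i=x^i-\sum_jw_{ij}x^{ij}$. Assume that every nonzero flex $v$ satisfies $v^{ij}=0$ on coincident pairs and
$$\sum_{\text{contacts}}w_{ij}\|v^{ij}\|^2<\|v\|^2 .$$
Then $x$ is a strict local minimizer of $F$.

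*Proof.* On a contact, put $a_{ij}=\langle n_{ij},v^{ij}\rangle+\frac12\|v^{ij}\|^2$. For small $v$,
$$F(x+v)-F(x)=Q(v)+\sum_{\text{contacts}}\big(w_{ij}a_{ij}+4\lambda(-a_{ij})_+\big), \tag{6}$$
where
$$Q(v)=\tfrac12\|v\|^2-\tfrac12\sum_{\text{contacts}}w_{ij}\|v^{ij}\|^2-2\lambda\sum_{\text{coincident}}\|v^{ij}\|^2 .$$
Each summand in (6) is at least $\min\{w_{ij},4\lambda-w_{ij}\}|a_{ij}|$.

Suppose that (6) is nonpositive along a sequence of nonzero $v\to0$. Then $Q(v)\le0$ and $a_{ij}=\mathcal O(\|v\|^2)$. Any limit point of $v/\|v\|$ is therefore a nonzero flex with $Q\le0$, contrary to the assumption. ∎

**Lemma 3** (A Frame with Long Arms). For each integer $m\ge1$, there is a configuration in $\mathbb R^d$ with at most $Cm$ points and $Cm$ contacts that has the following properties. Every distance is either $1$ or at least $\sqrt2$. One point $o$ has exactly $d$ contacts and forms a regular simplex with those neighbors. For every $v$,
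$$\max_{\text{contacts}}\|v^{ij}\|^2\le Cm^{-3}\big(\|v\|^2+m^4\mathcal E(v)\big). \tag{7}$$

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^{d+1}$. Define the cells
$$\Gamma=\{\mathbf e_a+\mathbf e_b:0\le a\le b\le d\},\qquad \Gamma_{a,l}=\Gamma+l(\mathbf e_a-\mathbf e_0)\quad(1\le a\le d,\ 0\le l\le m).$$
The frame is their union, shrunk by the factor $\sqrt2$. We name points by their unshrunk coordinates. They lie in a $d$-dimensional affine hyperplane, and their squared unshrunk distances are even integers.

Take $o=2\mathbf e_0$. Coordinates $1,\dots,d$ are nonnegative on the frame, so the neighbors of $o$ are exactly $\mathbf e_0+\mathbf e_a$ for $a\ge1$. It remains to prove (7).

*Every flex of a cell is rigid.* Let $v_{ab}$ be the velocity at $\mathbf e_a+\mathbf e_b$, and let $U$ be the sum-zero subspace. For fixed $a$, the points $\mathbf e_a+\mathbf e_b$ form a full-dimensional simplex of contacts. Hence the map $A_a:y\mapsto\sum_by_bv_{ab}$ is skew on $U$.

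The trilinear form
$$(y',y,y'')\mapsto\sum_{a,b}y'_ay_b\langle v_{ab},y''\rangle$$
on $U$ is symmetric in its first two arguments and skew in its last two. Such a form vanishes, so all the $A_a$ are equal. Any two of the simplices share a vertex, and therefore $v$ is rigid.

*Propagation along the arms.* Now let $v$ be arbitrary. By finite dimensionality, on each cell $v$ is within $C\sqrt{\mathcal E_{\rm cell}}$ of a rigid field, where $\mathcal E_{\rm cell}$ is the sum over that cell's contacts.

Consecutive cells of an arm share a full-dimensional simplex. Their rigid fields therefore differ, both on that simplex and in their linear parts, by at most $C$ times the sum of their two errors. Each point lies in at most three cells of an arm, so the errors along an arm sum to at most $C\sqrt{m\mathcal E}$.

Let $b+Ax$ be the rigid field chosen for $\Gamma$. It follows that every cell's linear part is within $C\sqrt{m\mathcal E}$ of $A$, and that
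$$\|v^i-b-Ax^i\|\le Cm\sqrt{m\mathcal E}\qquad\text{for all }i.$$
The frame contains $m+1$ equally spaced points in each of $d$ fixed independent directions. Consequently,
$$cm^3\|A\|^2\le\sum_i\|b+Ax^i\|^2\le2\|v\|^2+Cm^4\mathcal E .$$

The endpoints of a contact lie either in cells of one arm whose indices differ by at most $3$, or in cells of two arms whose indices are at most $3$. Hence $\|v^{ij}\|\le\|A\|+C\sqrt{m\mathcal E}$, which proves (7). ∎

For the algorithm, put
$$\gamma=\eta/N,\qquad G_t=\sum_ig^i_t,\qquad e_t=\sum_ie^i_t,\qquad \tilde x_t=x_t-\gamma e_t .$$
Then $\tilde x_{t+1}=\tilde x_t-\gamma G_t$. Let $\mathbb E_t$ denote expectation given the history before the draws of round $t$.

We have $\mathbb E_tG_t=h_t(x_t)$, where $h_t=\nabla F_{\mu,t}$ in the re-sensing version. In the frozen version,
$$h^i_t(x)=x^i-z_t^i-4\lambda\sum_{j\in D^i(x)}x^{ij}.$$
In both versions,
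$$\|h_t(x)-(x-z_t)\|\le C',\qquad \|g^i_t\|\le C'(1+\|x_t-z_t\|)(1+\|u^i_t\|)^3. \tag{8}$$

**Lemma 4** (Moments). If $\eta\le\eta_0$ and $\beta\le\eta^2$, then $\tilde x_t-z_t$, $e_t$ and $G_t$ have second moments at most $C'$, uniformly in $t$.

*Proof.* Let $a_t=\mathbb E\|\tilde x_t-z_t\|^2$ and $b_t=\sum_i\mathbb E\|e^i_t\|^2$. By (8), $\mathbb E\|g^i_t\|^2\le C'(1+a_t+\gamma^2b_t)$. Assumption 1 gives
$$\mathbb E\|e^i_{t+1}\|^2\le(1-\tfrac\delta2)\mathbb E\|e^i_t\|^2+\tfrac2\delta\mathbb E\|g^i_t\|^2.$$
Expand the square in $a_{t+1}$ and use (8), Assumption 2 and Young's inequality. For small $\gamma$, we obtain
$$a_{t+1}\le(1-\tfrac\gamma2)a_t+C'\gamma(1+\gamma^2b_t),\qquad b_{t+1}\le(1-\tfrac\delta4)b_t+C'(1+a_t).$$
Set $\bar a=\max\{a_1,4C'\}$ and $\bar b=4C'(1+\bar a)/\delta$. If $\gamma^2\bar b\le1$, induction gives $a_t\le\bar a$ and $b_t\le\bar b$. ∎

### 6.2 Proof of Theorem 1

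(a) Suppose that $s_{12}<1$. Since $N-2<d$, some unit vector $v$ is orthogonal to all $x^{1j}$ with $j\ge3$. Move agent $1$ by $\pm\varepsilon v$. Its distances to the agents $j\ge3$ do not decrease. For small $\varepsilon$, the average of the two changes in $F$ is thus at most $(\frac12-2\lambda)\varepsilon^2<0$.

(b) Take a regular unit simplex, with two agents at one vertex and one agent at each other vertex. Place any remaining agents far from the simplex and from each other.

In a flex, the velocities of the two coincident agents have equal inner products with $d$ independent contact directions. These velocities are therefore equal. Give every contact a positive weight below $\min\{4\lambda_0,1/N\}$. Since $\sum_{i<j}\|v^{ij}\|^2\le N\|v\|^2$, Lemma 2 applies for every $\lambda\ge\lambda_0$. ∎

### 6.3 Proof of Theorem 2

**Part (a).** Put $\rho=2+\sigma\sqrt{8\log(10\lambda N)}$. By (1),
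$$\log(10\lambda N)\le C\log K\,\log(N/\sigma).$$
The hypothesis on $\mu$ gives $\sigma^2\log(N/\sigma)\le1$. Hence
$$\rho^2\le C\log K,\qquad \frac{\rho^3N^3}{\sigma}\sqrt{\log(4\lambda N)}\le C\lambda\,\frac{\log^2K}{K}. \tag{9}$$

*Distant pairs.* For $s\ge\rho$, we have $s/\sigma\le2\tau$. Use Lemma 1(i), (ii) and the inequality $p\sqrt{2\log(1/p)}\le\sqrt p$ to get
$$\max\{k(s),\,s\,w(s)\}\le8\lambda\tau e^{-\tau^2/4}\le10\lambda e^{-\tau^2/8}\le1/N. \tag{10}$$

*Rotation.* Assume that $H(x)\succeq-I$. Join two agents when their distance is at most $\rho$. Consider a connected component $S$ with $n$ agents, and fix $o\in S$. For a skew matrix $A$, set $v^i=Ax^{io}$ on $S$ and $v^i=0$ elsewhere.

The $k$-terms of (5) vanish inside $S$. By (10), those joining $S$ to its complement total at most $\|v\|^2$. Therefore
$$\sum_{i<j\in S}w_{ij}\|Ax^{ij}\|^2\le3\sum_{i\in S}\|Ax^{io}\|^2 .$$
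Sum this over the elementary skew matrices, for which $\sum_A\|Ay\|^2=(d-1)\|y\|^2$. A breadth-first ordering of $S$ shows that $\sum_{i\in S}\|x^{io}\|^2\le\rho^2\sum_{l<n}l^2\le\rho^2n^3/3$. Adding over components gives
$$\sum_{i<j:\ s_{ij}\le\rho}w_{ij}s_{ij}^2\le\rho^2N^3. \tag{11}$$

*Separation.* If $s_{ij}\le1$, then $w_{ij}\ge w(1)\ge c\lambda$. For large $K$, (9) and (11) force $s_{ij}\le1/2$. Thus no distance lies in $(1/2,1]$.

Suppose that agent $i$ belongs to a pair at distance at most $1/2$. Test (5) on a unit vector supported on agent $i$. By Lemma 1(iii) and (10),
$$-1\le1-2\lambda+1+\sum_{j:\ 1<s_{ij}\le\rho}k_{ij}.$$
The function $w\mapsto w\sqrt{\log(4\lambda/w)}$ increases on $(0,1/N]$. Lemma 1(i) therefore bounds each term of the sum by
$$\frac\rho\sigma\Big(w_{ij}+\frac1N\Big)\sqrt{2\log(4\lambda N)}.$$
Now (11) and (9) give $2\lambda\le3+C\lambda(\log^2K)/K$, which is false for large $K$. Hence $x$ is separated.

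Finally, separation, (10) and (11) imply $\sum_{i<j}w_{ij}s_{ij}\le\rho^2N^3+N$. Together with (4) and (9), this proves (2).

**Part (b).** It suffices to find a configuration with two coincident agents and $H\succ0$, because (4) then determines targets that make it critical. Also, $H=I+\lambda J$ with $J$ independent of $\lambda$. Positivity at one weight thus implies positivity at all smaller positive weights.

Choose an integer $m$ with $c\min\{N,\sigma^{-1/2}\}\le m\le\sigma^{-1/2}$ such that the frame of Lemma 3 has at most $N-1$ points. If $N$ is too small for any such frame, use a regular unit simplex and $m=1$, for which (7) is immediate. Let
$$L=\sqrt{\log(1/\sigma)},\qquad \lambda=c_0m^3L/\sigma .$$
We will choose $\alpha\in(0,1)$, then $c_0$, and finally an upper bound on $\sigma$, all depending only on $d$. We may therefore assume that $m^3\sigma^{-1/2}\le\lambda\le\sigma^{-3}$.

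*The configuration.* Define $s_1\ge s_2$ by
$$w(s_1)=\alpha m^2,\qquad w(s_2)=\alpha m^3 .$$
Both corresponding values of $p$ lie in $[\alpha\sigma^3/4,\sqrt\sigma]$. For small $\sigma$, Lemma 1(ii) gives
$$1+\tfrac12\sigma L\le s_2\le s_1\le1+3\sigma L .$$

Dilate the frame by $s_1$. Slide $o$ along the axis of its simplex until its $d$ neighbors are at distance $s_2$. Put two agents at $o$ and one at every other point. We continue to call the same pairs contacts.

Only the contact directions at $o$ have changed, each by $\mathcal O(\sigma L)$. The old value of $\mathcal E$ is thus at most twice the new value plus $C\sigma^2L^2\max\|v^{ij}\|^2$. Since $m\sigma^2L^2$ is small, (7) remains true with a larger constant.

Apart from the coincident pair, all noncontact pairs are at distance at least $1.3$. Their weights are at most $4\sigma^{-3}e^{-c/\sigma^2}$. There are at most $C\sigma^{-1/2}$ agents in the construction, so these pairs subtract at most $\frac14I$ from $H$.

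*The Hessian.* Write the velocities of the coincident agents as $v^o\pm y$, and let $v$ denote the resulting field on the frame. The cross terms in (5) cancel. The quadratic form is therefore at least $H_1(v)+2H_2(y)$, where
$$H_1(v)=\tfrac34\|v\|^2-2\sum_{\text{contacts}}w_{ij}\|v^{ij}\|^2+\sum_{\text{contacts}}k_{ij}\langle n_{ij},v^{ij}\rangle^2,$$
$$H_2(y)=\big(\tfrac34-8\lambda-d\alpha m^3\big)\|y\|^2+k(s_2)\sum_{j\text{ in contact with }o}\langle n_{oj},y\rangle^2 .$$

The contact weights total at most $C\alpha m^3$. By (7), the negative term of $H_1$ has magnitude at most $C_1\alpha(\|v\|^2+m^4\mathcal E)$, where $C_1\ge1$ depends only on $d$. By Lemma 1(ii), every contact has
$$k_{ij}\ge\frac{\alpha m^2L}{2\sigma}\ge\frac{\alpha m^4L}2 .$$
Choose $\alpha=1/(2C_1)$. Once $L\ge2C_1$, we have $H_1(v)\ge\frac14\|v\|^2$.

The directions $n_{oj}$ are close to a fixed basis, and $k(s_2)\ge\alpha m^3L/(2\sigma)$. The last term of $H_2$ is thus at least $c\alpha m^3(L/\sigma)\|y\|^2$. For small $c_0$, this is at least $9\lambda\|y\|^2$. For small $\sigma$, we also have $d\alpha m^3\le\lambda$. Hence $H_2(y)\ge\frac34\|y\|^2$, and $H\succ0$.

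Positivity persists if the unused agents are placed sufficiently far from the frame and from each other. ∎

### 6.4 Proof of Theorem 3

Implicit constants in this proof are of type $C'$. The matrix $H(x)$ and its derivatives are bounded, since the penalty in $F_\mu$ is a Gaussian convolution of a bounded function. Write $\tilde h_t=h_t(\tilde x_t)$.

**Step 1: small gradients.** We have $\|h_t(x_t)-\tilde h_t\|\le C'\gamma\|e_t\|$. Smoothness, Lemma 4 and Assumption 2 give
$$\mathbb EF_{\mu,t+1}(\tilde x_{t+1})\le\mathbb EF_{\mu,t}(\tilde x_t)-\gamma\,\mathbb E\|\tilde h_t\|^2+C'(\gamma^2+\beta).$$
Since $F_{\mu,t}\ge0$, $\beta\le\eta^2$ and $\eta^2T\ge1$, summation yields
$$\sum_{t\le T}\mathbb E\|\tilde h_t\|^2\le C'\gamma T. \tag{12}$$
With Lemma 4, this proves the second assertion of the theorem.

**Step 2: noise in every direction.** We claim that, whenever $\|x_t-z_t\|\le C'$,
$$\mathbb E_t\langle a,G_t\rangle^2\ge c'\qquad\text{for all unit vectors }a. \tag{13}$$
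Write $g^1_t=\varsigma u$, where $u=u^1_t$, and let $u'\in\mathbb R^d$ be the first block of $u$. The penalty is bounded, so
$$\varsigma=\langle x_t^1-z_t^1,u'\rangle+\tfrac\mu2\|u'\|^2+\mathcal O(1).$$
Thus $\varsigma\ge1$ whenever $\|u'\|\ge C'$.

Each of the two sets $\{\|u'\|\ge C',\ \pm\langle a,u\rangle\ge1\}$ contains a unit ball at bounded distance from the origin. Each therefore has probability at least $c'$, so $\langle a,g^1_t\rangle$ has conditional variance at least $c'$. The other agents' estimates are conditionally independent of $g_t^1$, and (13) follows.

**Step 3: the unstable part of the gradient.** Choose a smooth function $\chi$ with compact support in $(-\infty,-\frac14]$ that equals $1$ on $[-\sup_x\|H(x)\|,-\frac12]$. Define
$$P(x)=\chi(H(x)),\qquad \psi(h)=\frac{h}{\sqrt{1+\|h\|^2}},\qquad Y(x,z)=P(x)\,\psi(\nabla F_\mu(x)).$$
Fourier inversion of $\chi$ shows that $P$ has bounded first and second derivatives. So $Y$ is bounded and has bounded first and second derivatives in $(x,z)$.

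Write $h=\nabla F_\mu(x)$. We have $\psi(h)=h+\mathcal O(\|h\|^2)$ and $D\psi(h)=I+\mathcal O(\|h\|)$. Since $P$ commutes with $H$,
$$D_xY=PH+\mathcal O(\|h\|),\qquad (D_xY)h=HY+\mathcal O(\|h\|^2). \tag{14}$$
The support of $\chi$ also ensures that $-\langle Y,HY\rangle\ge\frac14\|Y\|^2$.

Let $y_t=Y(\tilde x_t,z_t)$ and $\xi_t=D_xY(\tilde x_t,z_t)G_t$. Taylor's theorem and (14) give
$$y_{t+1}=y_t-\gamma\xi_t+\mathcal O(\gamma^2\|G_t\|^2+\beta),$$
$$\mathbb E_t\xi_t=H(\tilde x_t)y_t+\mathcal O(\|\tilde h_t\|^2+\gamma\|e_t\|).$$

**Step 4: the potential.** Let $V(y)=\sqrt{\gamma+\|y\|^2}$. This function is convex and $1$-Lipschitz, and $\nabla^2V\succeq5^{-3/2}\gamma^{-1/2}I$ on $\{\|y\|\le2\sqrt\gamma\}$. Therefore
$$\mathbb E_tV(y_{t+1})-V(y_t)\ge
\underbrace{\frac{\gamma\|y_t\|^2}{4V(y_t)}}_{\text{Term I}}
+\underbrace{c'\gamma^{3/2}\mathbf 1_{\{\|y_t\|\le\sqrt\gamma\}}\,\mathbb E_t\big[\|\xi_t\|^2\mathbf 1_{\{\|\xi_t\|\le\gamma^{-1/2}\}}\big]}_{\text{Term II}}
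-\mathcal R_t, \tag{15}$$
where
$$\mathcal R_t=C'\big(\gamma\|\tilde h_t\|^2+\gamma^2\|e_t\|+\gamma^2\mathbb E_t\|G_t\|^2+\beta\big).$$
Terms I and II are nonnegative. By (12) and Lemma 4, $\sum_{t\le T}\mathbb E\mathcal R_t\le C'\gamma^2T$.

For a small fixed $\varepsilon>0$, consider the event
$$B_t=\{H(x_t)\not\succeq-I,\ \ \|\tilde h_t\|\le\varepsilon,\ \ \gamma\|e_t\|\le\varepsilon\}.$$
On $B_t$, the matrix $H(\tilde x_t)$ has an eigenvalue below $-1/2$. Hence $\|PH\|\ge1/2$ at $\tilde x_t$, and (14) gives $\|D_xY\|\ge1/4$.

By (8), we also have $\|x_t-z_t\|\le C'$ on $B_t$. Equations (13) and (8) then give $\mathbb E_t\|\xi_t\|^2\ge c'$ and $\mathbb E_t\|\xi_t\|^4\le C'$. For small $\gamma$, the truncated expectation in Term II is thus at least $c'$.

If $\|y_t\|>\sqrt\gamma$, Term I is at least $\gamma^{3/2}/(4\sqrt2)$. Otherwise, on $B_t$, Term II is at least $c'\gamma^{3/2}$. Since $V(y_t)$ is bounded, summing (15) gives
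$$c'\gamma^{3/2}\sum_{t\le T}\mathbb P(B_t)\le C'+C'\gamma^2T\le C'\gamma^2T .$$

Finally, Markov's inequality, (12) and Lemma 4 show that the expected number of rounds with $\|\tilde h_t\|>\varepsilon$ or $\gamma\|e_t\|>\varepsilon$ is at most $C'\gamma T$. This proves the first assertion. The statement about separation follows from Theorem 2(a). ∎

### 6.5 Proof of Theorem 4

Let $x_*$ be the minimizer with two coincident agents, and write $h=h_t$. We need a function $M$ that has a Lipschitz gradient, has a strict local minimum at $x_*$, and satisfies
$$\langle\nabla M(x),h(x)\rangle\ge\tfrac14\|\nabla M(x)\|^2. \tag{16}$$
In the re-sensing version, take $M=F_\mu$. Then $x_*$ is an isolated critical point.

In the frozen version, we use the Moreau envelope, as in [20]. Put $\kappa=4\lambda N$. Since $(1-\|y\|^2)_++\|y\|^2$ is convex, the function $F+\frac\kappa2\|\cdot\|^2$ is convex, and
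$$F(y)\ge F(x)+\langle h(x),y-x\rangle-\tfrac\kappa2\|y-x\|^2 .$$
Let $M(x)=\min_y\{F(y)+\kappa\|y-x\|^2\}$. By strong convexity, the minimizer $\hat x$ is unique and Lipschitz in $x$, and $\nabla M(x)=2\kappa(x-\hat x)$. Moreover,
$$\langle h(x),x-\hat x\rangle\ge F(x)-F(\hat x)-\tfrac\kappa2\|x-\hat x\|^2\ge\tfrac\kappa2\|x-\hat x\|^2,$$
which is (16). We have $\hat x_*=x_*$, so continuity of $x\mapsto\hat x$ makes $x_*$ a strict local minimizer of $M$. The function $M$ is also semialgebraic, and a $C^1$ semialgebraic function has finitely many critical values [21].

*The barrier.* Normalize $M(x_*)=0$. In both versions, we can choose a closed ball $\mathcal B$ around $x_*$ of radius $a\le R/4$ and a level $b>0$ such that

- $M>3b$ on $\partial\mathcal B$, and
- $\|\nabla M\|\ge c'$ on $\mathcal B\cap\{b\le M\le2b\}$.

Smoothly flatten $M$ between the levels $2b$ and $3b$ inside $\mathcal B$, and extend it by a constant outside. Call the result $\bar M$. Its gradient is bounded and Lipschitz.

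Let $\theta$ be smooth and nondecreasing, equal to $0$ below $b$ and to $1$ above $2b$. Set $\Theta=\theta\circ\bar M$, so that $\Theta=1$ outside $\mathcal B$. Since $\theta'\ge0$ and $\theta'''$ is bounded, Taylor's theorem gives $|\theta''|\le C'\sqrt{\theta'}$.

Fix a small $\varepsilon>0$. We bound the drift $\mathbb E_t\Theta(\tilde x_{t+1})-\Theta(\tilde x_t)$ in three cases.

1. If $\tilde x_t\notin\mathcal B$, the drift is nonpositive.

2. If $\tilde x_t\in\mathcal B$ and $\gamma\|e_t\|>\varepsilon$, then (8) and the Lipschitz continuity of $\Theta$ bound the drift by
$$C'\gamma(1+\gamma\|e_t\|)\le C'\gamma^3\|e_t\|^2 .$$

3. If $\tilde x_t\in\mathcal B$ and $\gamma\|e_t\|\le\varepsilon$, then $\mathbb E_t\|G_t\|^3\le C'$. Where $\theta'(\bar M(\tilde x_t))>0$, (16) and the smallness of $\varepsilon$ give $\langle\nabla M(\tilde x_t),h(x_t)\rangle\ge c'$. Expand $\theta$ to second order at $\bar M(\tilde x_t)$. For small $\gamma$, the drift is at most
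$$-c'\gamma\theta'+C'\gamma^2\sqrt{\theta'}+C'\gamma^3\le C'\gamma^3 .$$

Start in the open set $\{x\in\operatorname{int}\mathcal B:M(x)<b\}$, on which $\Theta=0$. By Lemma 4,
$$\mathbb P(\tilde x_t\notin\mathcal B)\le\mathbb E\,\Theta(\tilde x_t)\le C'\gamma^3t,\qquad \mathbb P(\gamma\|e_t\|>a)\le C'\gamma^2 .$$
Outside these two events, $\|x_t-x_*\|\le2a$. The two agents that coincide at $x_*$ are then within $2\sqrt2\,a<R$ of each other. ∎
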